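# Optimal Risk Bounds for Margin Multi-category Classifiers under Every Distribution of the Categories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under minimal learnability assumptions, the known guaranteed risks for margin multi-category classifiers grow with the number $C$ of categories, even when most categories are rare. This paper replaces $C$ by the frequencies of the categories. It derives a guaranteed risk to which each category contributes only through its own capacity and its own number of examples. It then determines the minimax excess risk, up to absolute constants, for every finite or countable distribution of the categories, every noise level and every sample size. In general, this rate cannot be reached by selecting a function of the class. The main tool is a new one-sided covering lemma.

## 1 Introduction

A central question about margin classifiers is how many examples it takes to learn $C$ categories when nothing is assumed beyond the learnability of each class of component functions. The dependency of the guaranteed risk on $C$ was quadratic in [1], linear in [2] and sublinear in [3]. Musayeva, Lauer and Guermeur [4, 5] brought it down to $\sqrt C$ times a power of $\ln C$, and related structural results appear in [6, 7]. Without margins, optimal or nearly optimal rates have recently been obtained for multi-category [8, 9], binary [10] and partial [11] concept classes. None of these results describes how the rate depends on the distribution of the categories. Bounds designed for imbalanced data [12, 13] take the sizes of the categories into account, but still involve the capacity of the whole vector-valued class. Yet in problems with many categories, most of them are typically rare.

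Here, we characterize this dependency. If category $k$ has probability $p_k$ and its class of component functions has metric entropy $D_k$, then the minimax excess risk with $m$ examples is of order
$$\sum_k\min\left\{v_k,\sqrt{v_kD_k/m}\right\},\qquad v_k=p_k(1-p_k).$$
There is no logarithmic factor, and $C$ may be infinite. We also obtain the exact order at every noise level, and a guaranteed risk computable from the category counts. For $D_k=1$, this sum is known to govern the $L_1$ deviation of an empirical distribution [14].

Formally, let $\mathcal Y=[\![1,C]\!]$ with $C\geqslant2$, or $\mathcal Y=\mathbb N^*$. Let $P$ be a probability measure on $\mathcal Z=\mathcal X\times\mathcal Y$ with marginal $p=(p_k)$ on $\mathcal Y$, and let $P_m$ be the empirical measure of an $m$-sample. A *classifier* is a map $h:\mathcal X\to\mathcal Y$. Its graph is $\Gamma(h)=\{(x,y):h(x)=y\}$ and its risk is $L(h)=1-P(\Gamma(h))$. Learning rules may be randomized, in which case the risk of the output $\hat h$ is averaged over their internal randomness.

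**Definition 1 (Margin risks).** *Let $\mathcal G=\prod_k\mathcal G_k$, where each $\mathcal G_k$ is a class of functions from $\mathcal X$ into $[-M_{\mathcal G},M_{\mathcal G}]$, and let $\gamma\in(0,1]$. For $g\in\mathcal G$, set*
$$A_g=\{(x,y):\ g_y(x)\geqslant g_l(x)+2\gamma\ \text{ for all } l\neq y\},$$
*$L_\gamma(g)=1-P(A_g)$ and $L_{\gamma,m}(g)=1-P_m(A_g)$. Let $L_\gamma^*=\inf_{g\in\mathcal G}L_\gamma(g)$.*

The capacity measures are those of [4]. The covering number $\mathcal N_s(\epsilon,\mathcal F,n)$ is the supremum, over sequences of $n$ points, of the least size of an $\epsilon$-net contained in $\mathcal F$ for the empirical $L_s$ pseudo-metric. The fat-shattering dimension $\epsilon\text{-dim}(\mathcal F)$ is the largest $n$ for which there are points $t_i$ and reals $b_i$ such that every $\sigma\in\{-1,1\}^n$ admits an $f\in\mathcal F$ with $\sigma_i(f(t_i)-b_i)\geqslant\epsilon$ for all $i$.

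The letter $c$ denotes absolute constants whose value may change, and $c_0$ is an absolute constant fixed in Section 2. As usual, we leave measurability aside. No difficulty arises if the classes $\mathcal G_k$ are countable.

**Hypothesis 1.** *There are reals $D_k\geqslant1$ such that $\ln\mathcal N_1(c_0\gamma,\mathcal G_k,n)\leqslant D_k$ for all $k$ and $n$.*

By Theorem 1 of [15], this holds whenever the fat-shattering dimensions of the $\mathcal G_k$ are finite. Our rules know $\mathcal G$, $\gamma$ and $(D_k)$, and nothing about $P$. For a finite set $\mathcal K\subseteq\mathcal Y$ and a nonnegative sequence $q$, let
$$D(\mathcal K)=\sum_{k\in\mathcal K}D_k,\qquad \Phi_m(q)=\sum_k\min\left\{q_k,\sqrt{q_kD_k/m}\right\}.$$
The function $\Phi_m$ is nondecreasing, concave and subadditive.

Like that of [4], our derivation is based on chaining. However, we do not approximate the margin functions. We only build classifiers that are correct on most of $A_g$. Such a classifier either makes nearly the same errors as $g$ or outperforms it, and this is enough for chaining.

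Several ingredients have precedents. Guessing information about a subsample and then validating the guesses is the method of [17], used for multi-category problems in [18]. Training on the remaining errors is boosting [19]. Lemma 2(ii) adapts the argument of [20], and chaining with code lengths appears in [21].

## 2 One-sided covering lemma

Fix $g\in\mathcal G$ and write $A=A_g$. The set of points *missed* by a classifier $h$ is $M(h)=A\setminus\Gamma(h)$. In this section, $\mathcal K$ is a nonempty finite set of categories, $D=D(\mathcal K)$, $Q$ is a probability measure on $\mathcal Z$, and $Q_S$ is the empirical measure of a sample $S$.

A *comparison class* over $\mathcal K$ is a class $\mathcal U$ of functions of $z=(x,y)$ of the form
$$u_{g'}(z)=\alpha(z)\,g'_{a(z)}(x)-\alpha'(z)\,g'_{b(z)}(x)+\theta(z),\qquad g'\in\mathcal G,$$
where the maps $a,b:\mathcal Z\to\mathcal K$, $\alpha,\alpha':\mathcal Z\to\{0,1\}$ and $\theta:\mathcal Z\to\mathbb R$ are fixed. A bar denotes truncation to $[-2\gamma,2\gamma]$, which does not increase fat-shattering dimensions.

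We use the Sauer-Shelah lemma of Rudelson and Vershynin (Theorem 4.4 in [16]) at a single scale. It provides an absolute constant $c_1\in(0,1/8]$ with the following property. On $N$ points, a class with values in $[-2\gamma,2\gamma]$ and $c_1\gamma$-dimension $d$ has a $\gamma/4$-net for the supremum norm whose size has logarithm at most $c\,d\ln^2(eN/d)$. This bound is read as $0$ if $d=0$. We set $c_0=c_1/8$ and $\epsilon=c_0\gamma$.

**Lemma 1.** *(i) For every comparison class over $\mathcal K$ and every real $r\geqslant1$,*
$$\ln\mathcal N_\infty(\gamma/4,\bar{\mathcal U},N)\leqslant c\,(r^2D+2^{-r}N).$$
*(ii) Given $N$ examples with labels in $\mathcal K$, the vector $(\lfloor g'_{y_i}(x_i)/\epsilon\rfloor)_{i\leqslant N}$ takes at most $e^D16^N$ values as $g'$ ranges over $\mathcal G$.*

*Proof.* (i) Fix $N$ points. For each $k\in\mathcal K$, take an $\epsilon$-net of $\mathcal G_k$ in $L_1$ on the points at which $g'_k$ is evaluated. There are at most $2N$ evaluations in all. The product of these nets thus gives at most $e^D$ functions that approximate every $u\in\mathcal U$ with total absolute error at most $2N\epsilon$.

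If the points are $8\epsilon$-shattered, then every sign vector is within Hamming distance $N/4$ of one of at most $e^D$ sign vectors. By Hoeffding's inequality, $1\leqslant e^De^{-N/8}$. Hence $c_1\gamma\text{-dim}(\mathcal U)\leqslant8D$. We conclude with the Sauer-Shelah lemma and the inequality $\ln(eN/d)\leqslant1+r+\sqrt{2^{-r}N/d}$.

(ii) The same construction gives at most $e^D$ approximations with total error at most $N\epsilon$. After division by $\epsilon$ and rounding, the difference is an integer vector of $\ell_1$-norm at most $2N$. There are at most $2^N\binom{3N}{N}\leqslant16^N$ such vectors. $\square$

**Lemma 2.** *Let $\mathcal U$ be a comparison class over $\mathcal K$, and let $S,S'$ be independent $n$-samples from $Q$.*

*(i) For every $R\subseteq\mathcal Z$ and $r\geqslant1$,*
$$\mathbb E\sup_{u\in\mathcal U}\big[Q(R\cap\{u>\gamma/2\})-2Q_S(R\cap\{u>0\})\big]\leqslant c\left(\frac{r^2D}{n}+2^{-r}Q(R)\right).$$

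*(ii) If a map $S\mapsto u_S\in\mathcal U$ satisfies $\mathbb E\,Q_S(u_S>0)\leqslant s$, then*
$$\mathbb E\,Q\big(\min(u_S,u_{S'})>\gamma/2\big)\leqslant c\,(s+D/n).$$

*Proof.* (i) By Jensen's inequality, we may replace $Q$ by $Q_{S'}$ in the supremum. Condition on the unordered pairs $\{Z_i,Z_i'\}$, and take a minimal $\gamma/4$-net of $\bar{\mathcal U}$ on the $N$ points that lie in $R$. If $w$ approximates $\bar u$, then on these points
$$\mathbf 1\{u>\gamma/2\}\leqslant\mathbf 1\{w>\gamma/4\}\leqslant\mathbf 1\{u>0\}.$$

Let $b_w$ be the indicator of $R\cap\{w>\gamma/4\}$. The variables $\xi_i=b_w(Z_i')-2b_w(Z_i)$ are conditionally independent. Each one is either a nonpositive constant or uniform on $\{1,-2\}$, so that $\mathbb Ee^{2\xi_i/5}\leqslant1$. The expected maximum of $\sum_i\xi_i$ over the net is therefore at most $5/2$ times the logarithm of its size. Apply Lemma 1(i) and $\mathbb EN=2nQ(R)$.

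(ii) Let $\phi(z)=\Pr(u_S(z)>\gamma/2)$ and $R_t=\{\phi>t\}$ for $t\in(0,1)$. By (i),
$$tQ(R_t)\leqslant\int_{R_t}\phi\,dQ\leqslant2s+c\,r^2D/n+c\,2^{-r}Q(R_t).$$
Choosing $r$ such that $c\,2^{-r}=t/2$ gives $tQ(R_t)\leqslant4s+c\ln^2(e/t)D/n$. The quantity to be bounded equals $\int\phi^2dQ=2\int_0^1tQ(R_t)\,dt$, and the claim follows. $\square$

Let $t(x,y)=\epsilon\lfloor g_y(x)/\epsilon\rfloor$ be the rounded score of the true category. Once these scores are known on a sample, the categories can be learned separately.

**Lemma 3.** *There are an integer $n_0\leqslant cD$ and a procedure, independent of $g$ and $Q$, with the following property. Suppose that $Q$ is supported by $A\cap(\mathcal X\times\mathcal K)$. Given a $3n_0$-sample from $Q$ and the values of $t$ on it, the procedure returns $f:\mathcal X\to\mathcal K$ with $\mathbb E\,Q(\Gamma(f))\geqslant3/4$.*

*Proof.* Split the sample into $S_0,S_1,S_2$, each of size $n_0$. For $k\in\mathcal K$ and $i\in\{1,2\}$, choose $g_{k,i}\in\mathcal G_k$, by a fixed rule applied to $(S_0,S_i)$, such that

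- $g_{k,i}\geqslant t$ at the points of $S_0$ with label $k$;
- $g_{k,i}\leqslant t-3\gamma/2$ at the points of $S_i$ with another label.

The function $g_k$ meets these constraints. Let $\hat g_k=\min(g_{k,1},g_{k,2})$ and $f=\operatorname{argmax}_{k\in\mathcal K}\hat g_k$.

If $f(x)\neq y$, then either $\hat g_y(x)<t(z)-\gamma/2$, or $\hat g_k(x)>t(z)-\gamma$ for some $k\neq y$. To the first event, apply Lemma 2(i) for each $k$, with the class $\{t-g'_k\}$ over $\{k\}$ and $R=\{y=k\}$. To the second, apply Lemma 2(ii) for each $k$, conditionally on $S_0$, with the class $\{(g'_k-t+3\gamma/2)\mathbf 1\{y\neq k\}\}$ and $s=0$. The expected error is at most
$$c\sum_{k\in\mathcal K}\left(\frac{r^2D_k}{n_0}+2^{-r}Q(y=k)\right)=c\left(\frac{r^2D}{n_0}+2^{-r}\right).$$
It suffices to take first $r$, and then $n_0/D$, larger than suitable absolute constants. $\square$

The learner knows neither the scores nor which examples belong to $A$, so it enumerates the possibilities.

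**Definition 2 (Branching rule).** *A branching rule reads data and makes finitely many choices before returning a classifier. Each choice is made in a nonempty finite list, determined by the data read so far and the previous choices. A run is a complete sequence of choices. Its cost $\ell$ is the sum of the logarithms of the sizes of the lists that it meets.*

For any data, $\sum_{\text{runs}}e^{-\ell}=1$. We identify a run with its output. The lists never depend on $g$ or $Q$. In the analysis, we single out a *reference run*, whose choices may depend on $g$, $Q$ and the data read so far.

**Lemma 4 (One-sided covering).** *Let $h$ be a classifier, let $V\subseteq\{(x,y):y\in\mathcal K,\ h(x)\in\mathcal K\}$ and let $n\geqslant1$. There is a branching rule that reads a $5n$-sample from $Q$ and whose outputs satisfy $h'(x)\in\{h(x)\}\cup\mathcal K$. For all $g$ and $Q$, it has a reference run such that, for every $r\geqslant1$,*
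$$\mathbb E\,Q(M(h')\cap V)\leqslant\tfrac12Q(M(h)\cap V)+\zeta,\qquad \mathbb E\,Q(M(h')\setminus M(h))\leqslant\zeta,\qquad\mathbb E\,\ell\leqslant n\zeta,$$
*where*
$$\zeta=c\left(\frac{r^2D}{n}+2^{-r}\big[Q(V)+Q(\Gamma(h)\setminus A)\big]\right).$$

*Proof.* Split the sample into $S_1,\dots,S_5$, each of size $n$. Each step is analyzed conditionally on the previous ones.

*Step 1: a competitor.* Let $N$ be the number of points of $S_1$ in $V$. Choose $3n_0$ of them, choose their rounded scores in the list of Lemma 1(ii), and let $f$ be the output of Lemma 3. If there are too few points, or if the constraints cannot be met, let $f$ be a constant in $\mathcal K$. Since $\binom Ni2^{-ri}\leqslant(1+2^{-r})^N$, the cost is at most $c\,rD+2^{-r}N$.

The reference run chooses the first $3n_0$ points of $M(h)\cap V$, if they exist, and their true rounded scores. Otherwise it chooses arbitrarily. Given that they exist, these points form a sample from $Q(\cdot\mid M(h)\cap V)$. If $nQ(M(h)\cap V)\geqslant12n_0$, they exist with probability at least $3/4$, by Chebyshev's inequality. In all cases,
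$$\mathbb E\,Q\big((M(h)\cap V)\setminus\Gamma(f)\big)\leqslant\tfrac12Q(M(h)\cap V)+12n_0/n.\tag{1}$$

It remains to decide where to replace $h$ by $f$. Consider the comparison class defined by $u_{g'}(x)=g'_{f(x)}(x)-g'_{h(x)}(x)$ if $h(x)\in\mathcal K\setminus\{f(x)\}$, and $u_{g'}(x)=-2\gamma$ otherwise. With $G=M(h)\cap V\cap\Gamma(f)$, we have
$$u_g\geqslant2\gamma\ \text{ on }G,\qquad u_g\leqslant-2\gamma\ \text{ on }A\cap\Gamma(h).\tag{2}$$

*Step 2: localization.* Choose $w$ in a minimal $\gamma/4$-net of $\bar{\mathcal U}$ on $S_2\cap V$. The reference run takes an element that approximates $\bar u_g$. Call $u$ *feasible* if $|\bar u-w|<\gamma/4$ on $S_2\cap V$. For $i\in\{3,4\}$, let $u_i$ be a feasible function, selected by a fixed rule, that minimizes the number of points of $S_i\cap\Gamma(h)$ at which $u>-2\gamma$. Let $U=\{\min(u_3,u_4)>0\}$.

By (2), every feasible function exceeds $\gamma$ on $S_2\cap G$. Lemma 2(i), applied to the class $\{\gamma-u\}$, gives
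$$\mathbb E\,Q(G\setminus U)\leqslant c\,\big(r^2D/n+2^{-r}Q(V)\big).\tag{3}$$
The function $u_g$ is feasible. By (2), Lemma 2(ii) therefore applies to the class $\{(u+2\gamma)\mathbf 1_{\Gamma(h)}\}$, conditionally on $S_2$, with $s=Q(\Gamma(h)\setminus A)$. It gives
$$\mathbb E\,Q(\Gamma(h)\cap U)\leqslant c\,\big(Q(\Gamma(h)\setminus A)+D/n\big).\tag{4}$$

*Step 3: decision.* Choose $w'$ in a minimal $\gamma/4$-net of $\bar{\mathcal U}$ on the points of $S_5$ that lie in $V\cup(\Gamma(h)\cap U)$. Again, the reference run approximates $\bar u_g$. Let $h'=f$ on $U\cap\{w'>0\}$ and $h'=h$ elsewhere.

By (2), $w'>\gamma$ on $S_5\cap G$ and $w'<-\gamma$ on $S_5\cap A\cap\Gamma(h)\cap U$. Apply Lemma 2(i) to the classes $\{\gamma-u\}$ and $\{\gamma+u\}$, and then use (4). If the constant in $\zeta$ is large enough, we obtain
$$\mathbb E\,Q(G\cap\{w'\leqslant0\})+\mathbb E\,Q\big(A\cap\Gamma(h)\cap U\cap\{w'>0\}\big)\leqslant\zeta/3.\tag{5}$$

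The second set in (5) contains $M(h')\setminus M(h)$. The set $M(h')\cap V$ is contained in the union of the sets appearing in (1), (3) and (5). This proves the first two claims. The third follows from the cost of Step 1, Lemma 1(i) and (4). $\square$

The localization is what allows rare categories to be cheap. Without it, the net of Step 3 would have to cover all of $\Gamma(h)$, whose mass may be close to $1$.

## 3 Guaranteed risk in terms of the category counts

We prove a more general bound, relative to an arbitrary initial classifier $h_0$ that does not depend on the sample. Let $B=\mathcal Z\setminus\Gamma(h_0)$ be its set of errors, and let
$$B_k=\{(x,y)\in B:\ y=k\text{ or }h_0(x)=k\},\qquad q_k=P(B_k),\qquad\hat q_k=P_m(B_k).$$

**Theorem 1.** *Assume Hypothesis 1.*

*(i) There is a randomized learning rule such that, for every $P$,*
$$\mathbb E\,L(\hat h)\leqslant L^*_\gamma+c\,\Phi_m(q).$$

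*(ii) For every $\delta\in(0,1)$, there is a randomized learning rule such that, for every $P$, with probability at least $1-\delta$,*
$$L(\hat h)\leqslant\inf_{g\in\mathcal G}L_{\gamma,m}(g)+c\,\Phi_m(\hat q)+c\sqrt{\frac{\ln(2/\delta)}{m}}.$$

*Proof.* The rule has an integer parameter $j_0\geqslant1$, which is set at the end.

*Step 1: subsampling.* The rule reads the sample in *blocks*. A block of size $n$ consists of $n$ independent uniform draws among the indices that appear in no earlier block. The sizes are deterministic, and their total is at most $m/2$.

At any time, let $\hat P$ be the empirical measure of the unused examples, and let $\mu$ give mass $1/m$ to each of them. Then $\mu$ decreases with time, and $\mu\leqslant\hat P\leqslant2\mu\leqslant2P_m$. Given the sample and the past, the next block is an i.i.d. sample from $\hat P$. By symmetry, $\hat P$ is a martingale. We write $\mathbb E'$ for the expectation over the draws, the sample being fixed.

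*Step 2: the levels.* Level $j$ is the following branching rule. Read a block of size $2^j$, and let $\tilde q_k$ be the frequency of $B_k$ in it. Set $\mathcal K_0=\emptyset$ and
$$\mathcal K_a=\{k:\tilde q_k\geqslant2^{-a}D_k\},\qquad T_a=\bigcup_{k\notin\mathcal K_{a-1}}B_k,\qquad V_a=T_a\setminus T_{a+1}.$$
The sets $\mathcal K_a$ are finite and nested, and $T_1=B$.

Start from $h=h_0$ and go through the *phases* $a=1,\dots,j$. Phase $a$ has $r_a=r_0+\lceil3(j-a)/4\rceil$ rounds, where the integer $r_0$ is an absolute constant chosen below. Each round reads a block of size $5\cdot2^{a+r_a}$. If $\mathcal K_a=\emptyset$, the block is ignored. Otherwise, the rule chooses between keeping $h$ and updating it by Lemma 4, with $\mathcal K_a$, $V_a$ and $n=2^{a+r_a}$. The lemma applies because $y$ and $h_0(x)$ belong to $\mathcal K_a$ on $V_a$, and $h(x)\in\{h_0(x)\}\cup\mathcal K_a$.

Level $j$ makes at most $c_22^j$ draws, for an absolute constant $c_2\geqslant1$. Let $J$ be the largest integer with $4c_22^J\leqslant m$. If $J<j_0$, the rule returns $h_0$. Otherwise, it performs the levels $j_0,\dots,J$ in turn.

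Let $\mathcal H_j$ be the set of runs of level $j$, and let $\hat P_j$ be the value of $\hat P$ at the end of that level. For $0\leqslant j<j_0$, let $\hat P_j=P_m$ and $\mathcal H_j=\{h_0\}$, with cost $0$.

*Step 3: selection.* Let $\lambda_j=\frac132^{(j-J)/2}$. For $h\in\mathcal H_j$ and $h'\in\mathcal H_{j-1}$, put $\xi=\mathbf 1_{\Gamma(h)}-\mathbf 1_{\Gamma(h')}$ and
$$s_j(h,h')=\hat P_j\xi-\lambda_j\hat P_j|\xi|-\frac{2(\ell(h)+\ell(h'))}{\lambda_jm}.$$
The rule maximizes
$$\Sigma=P_m(\Gamma(h_0))+\sum_{j=1}^\tau s_j(h_j,h_{j-1})$$
over $\tau\in[\![0,J]\!]$ and $h_j\in\mathcal H_j$, and returns $h_\tau$.

Let $W_j=\max_{h,h'}(s_j(h,h')-P\xi)_+$. By telescoping, the selected classifier satisfies
$$P(\Gamma(h_\tau))\geqslant\max\Sigma+(P-P_m)(\Gamma(h_0))-\sum_jW_j.\tag{6}$$

Condition on the drawn indices and on the examples used up to the end of level $j$. Then $\mathcal H_j$ and $\mathcal H_{j-1}$ are fixed, and the $m'\geqslant m/2$ unused examples are i.i.d. with law $P$. Since $e^{u-u^2}\leqslant1+u$ for $|u|\leqslant1/2$, every pair $(h,h')$ satisfies
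$$\mathbb E\exp\left(\lambda_jm'\big(\hat P_j\xi-\lambda_j\hat P_j|\xi|-P\xi\big)\right)\leqslant1.$$
Summing with the weights $e^{-\ell(h)-\ell(h')}$ gives, under the same conditioning,
$$\mathbb E\exp(\lambda_jmW_j/2)\leqslant2.\tag{7}$$

*Step 4: the reference runs.* Fix the sample and any $g\in\mathcal G$. Say that the current classifier $h$ *wins* if
$$\mu(\Gamma(h)\setminus A)\geqslant2\mu(M(h)).$$
This is tested for $h_0$ before any draw, and then after every block. The reference runs follow Lemma 4, with $Q=\hat P$, until the first win. After a win, they keep $h$ until the end of the level. Let $\chi$ indicate that no win has occurred yet. Let $h_j$ and $\chi_j$ be the values of $h$ and $\chi$ at the end of level $j$. Set
$$e_a=\sum_k\min\{\hat q_k,2^{-a}D_k\},\qquad\bar e_j=\sum_{a=1}^j2^{-2(j-a)/3}e_a.$$
We claim that, at each level $j\geqslant j_0$,
$$\mathbb E'\big[\chi_j\hat P_j(M(h_j))\big]\leqslant c\,\bar e_j,\qquad\mathbb E'\big[\ell(h_j)+D(\mathcal K_j)\big]\leqslant c\,2^j\bar e_j.\tag{8}$$

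Let $q_k'\leqslant2\hat q_k$ and $\pi_a$ be the masses of $B_k$ and $T_a$ under the measure from which the first block of the level is drawn. Put $\beta_a=2^{-a}D(\mathcal K_a)+\pi_a$. Markov's inequality gives $\mathbb E'2^{-a}D(\mathcal K_a)\leqslant2e_a$.

Next, $\pi_a\leqslant\sum_{k\notin\mathcal K_{a-1}}q'_k$. If $q_k'>2^{2-a}D_k$, then $k\notin\mathcal K_{a-1}$ implies $\tilde q_k<q_k'/2$. By Chebyshev's inequality, this has probability at most $4/(2^jq_k')$. So every $k$ contributes at most $4\min\{q_k',2^{-a}D_k\}$ in expectation. Altogether,
$$\mathbb E'\beta_a\leqslant10\,e_a\qquad(1\leqslant a\leqslant j).\tag{9}$$

Now condition on all draws up to and including the first block of the level. During phase $a$, let
$$\omega=\chi\,\mu(M(h)\setminus T_a),\qquad\nu=\chi\,\mu(M(h)\cap V_a).$$
After the last phase, define $\omega$ with $T_{j+1}$. Initially, $\omega=0$. Let $\Omega\leqslant1$ be the largest value of $\mathbb E'\omega$ during the level, its final value included.

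When $\chi=1$, we have $\hat P(V_a)+\hat P(\Gamma(h)\setminus A)\leqslant6\pi_a+4\omega$. In Lemma 4 with $r=r_a$, we thus have
$$\mathbb E'[\chi\zeta]\leqslant\zeta_a:=c\,r_a^22^{-r_a}(\beta_a+\Omega).$$
Multiply the first two inequalities of that lemma by $\mu(\mathcal Z)\leqslant1$, and recall that $\mu$ and $\chi$ only decrease. It follows that a round increases $\mathbb E'\omega$ by at most $\zeta_a$, and replaces $\mathbb E'\nu$ by at most $\frac12\mathbb E'\nu+\zeta_a$.

At the end of the phase, $\mathbb E'\nu\leqslant2^{-r_a}\pi_a+2\zeta_a$. This amount is added to $\mathbb E'\omega$ when $T_a$ is replaced by $T_{a+1}$. Hence
$$\Omega\leqslant c\sum_{a=1}^jr_a^32^{-r_a}(\beta_a+\Omega),$$
where $c$ does not depend on $r_0$. Choose $r_0$ so that $c\sum_ar_a^32^{-r_a}\leqslant1/2$ for all $j$. Then $\Omega\leqslant c\sum_a2^{-2(j-a)/3}\beta_a$.

At the end of the level, $\chi_j\hat P_j(M(h_j))\leqslant2(\beta_j+\omega)$. The choice between keeping and updating $h$ costs $\ln2\leqslant D(\mathcal K_a)$. The expected cost is therefore at most
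$$c\sum_{a=1}^jr_a^32^a(\beta_a+\Omega)\leqslant c\,2^j\sum_{a=1}^j2^{-2(j-a)/3}\beta_a.$$
Together with (9), this proves (8).

*Step 5: chaining.* Let $\tau$ be the level at which the first win occurs. We take $\tau=0$ if $h_0$ wins before any draw, and $\tau=J$ if there is no win. Put $\psi_j=\mathbf 1_{\Gamma(h_j)}-\mathbf 1_A$, so that the $j$-th term of $\Sigma$ involves $\xi=\psi_j-\psi_{j-1}$. Bound $|\xi|$ by $|\psi_j|+|\psi_{j-1}|$.

The event $\{\tau\geqslant j\}$ and the function $\psi_{j-1}$ are determined at the end of level $j-1$. By the martingale property, we may replace $\hat P_j$ by $\hat P_{j-1}$ in the expectation of the terms that involve $\psi_{j-1}$. The sum then telescopes:
$$\mathbb E'\max\Sigma\geqslant P_m(A)+\mathbb E'\left[\hat P_\tau\left(\psi_\tau-\tfrac13|\psi_\tau|\right)-\sum_{j=0}^{\tau-1}2\lambda_{j+1}\hat P_j|\psi_j|-\sum_{j=1}^\tau\frac{4\ell(h_j)}{\lambda_jm}\right].$$

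A win means exactly that $\hat P(\psi_\tau-\frac13|\psi_\tau|)\geqslant0$ at that time. The classifier does not change afterwards, so the first term in the brackets then has nonnegative conditional expectation. If there is no win, this term is at least $-\frac43\hat P_J(M(h_J))$.

For $j<\tau$, we have $\chi_j=1$ and $\hat P_j|\psi_j|\leqslant3\hat P_j(M(h_j))$. When $j<j_0$, this is at most $3P_m(B)$. Using (8) and $2^j/m\leqslant9\lambda_j^2$, we obtain
$$\mathbb E'\max\Sigma\geqslant P_m(A)-c\,\lambda_{j_0}P_m(B)-c\sum_{j=1}^J\lambda_j\bar e_j.$$
Since $2/3>1/2$ and $2^J\geqslant m/c$, summing geometric series gives
$$\sum_{j=1}^J\lambda_j\bar e_j\leqslant c\sum_k\sum_{a=1}^J2^{(a-J)/2}\min\{\hat q_k,2^{-a}D_k\}\leqslant c\,\Phi_m(\hat q).\tag{10}$$

Let $W=\sum_{j=j_0}^J\mathbb E'W_j$, and note that $W_j=0$ for $j<j_0$. As $g$ was arbitrary, (6) shows that, for every sample,
$$L(\hat h)\leqslant\inf_gL_{\gamma,m}(g)+c\,\Phi_m(\hat q)+c\sqrt{2^{j_0}/m}\,P_m(B)+(P-P_m)(B)+W.\tag{11}$$
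This also holds when $J<j_0$, with $W=0$, because then $2^{j_0}\geqslant m/c$.

*Step 6: conclusion.* For (i), take $j_0=1$ and observe that $P_m(B)/\sqrt m\leqslant\Phi_m(\hat q)$. The variable $W_j$ vanishes unless some $\mathcal K_a$ is nonempty at level $j$ or $j-1$. Since $D_k\geqslant1$, (8) shows that this event has probability at most $c\,2^j\mathbb E\bar e_j$. It is determined by the conditioning in (7), so $\mathbb EW_j\leqslant c\,\lambda_j\mathbb E\bar e_j$. Take expectations in (11), and use (10) and the concavity of $\Phi_m$.

For (ii), take the least $j_0\geqslant1$ with $2^{j_0}\geqslant\ln(4/\delta)$. If $J\geqslant j_0$, let $b=\sum_{j=j_0}^J2/(\lambda_jm)\leqslant c\,(2^{j_0}m)^{-1/2}$. By (7) and convexity, $\mathbb Ee^{W/b}\leqslant2$. Hence $W\leqslant b\ln(4/\delta)$ with probability at least $1-\delta/2$. Hoeffding's inequality bounds $(P-P_m)(B)$ in (11). $\square$

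**Corollary 1.** *Assume Hypothesis 1, and let $m_k$ be the number of examples of category $k$. For every $\delta\in(0,1)$, there is a randomized learning rule such that, for every $P$, with probability at least $1-\delta$,*
$$L(\hat h)\leqslant\inf_{g\in\mathcal G}L_{\gamma,m}(g)+\frac cm\sum_k\min\left\{m_k,\sqrt{m_kD_k}\right\}+c\sqrt{\frac{\ln(2/\delta)}{m}}.$$

*Proof.* Add a category $0$ that never occurs, whose only component function is the constant $-M_{\mathcal G}-2\gamma$, and set $D_0=1$. The margin risks are unchanged. Apply Theorem 1(ii) with $h_0\equiv0$. Then $\hat q_k=m_k/m$ for $k\geqslant1$, and category $0$ contributes $m^{-1/2}$. Finally, replace the prediction $0$ by any category. $\square$

Thus, a category that is absent from the sample costs nothing. A category that is present costs no more than its share of the sample.

## 4 Optimal dependency on the distribution of the categories

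Recall that $v_k=p_k(1-p_k)$. For $\eta\geqslant0$, let $\Psi_m(p,\eta)=\rho_m+F_m(\eta)$, where
$$\rho_m=\sum_k\min\left\{v_k,\frac{D_k}{m}\right\},\qquad F_m(\eta)=\sup\Big\{\Phi_m(q):\ 0\leqslant q_k\leqslant v_k,\ \sum_kq_k\leqslant\eta\Big\}.$$
In the noiseless case, $\Psi_m(p,0)=\rho_m$. With no restriction on the noise, $\Phi_m(v)\leqslant\Psi_m(p,1)\leqslant2\Phi_m(v)$.

**Theorem 2.** *(i) Under Hypothesis 1, there is a randomized learning rule such that, for every $P$,*
$$\mathbb E\,L(\hat h)-L^*_\gamma\leqslant c\,\Psi_m(p,L^*_\gamma).$$

*(ii) For every $\gamma$ and every sequence $D_k\geqslant1$, there is a class $\mathcal G$ satisfying Hypothesis 1 with the following property. For all $p$, $\eta$ and $m$, and every learning rule, some $P$ with marginal $p$ and $L_\gamma^*\leqslant\eta$ satisfies*
$$\mathbb E\,L(\hat h)-L^*_\gamma\geqslant\Psi_m(p,\eta)/c.$$

The rule in (i) knows neither $p$ nor $L_\gamma^*$. The rule in (ii) may be randomized and may know both $p$ and $\eta$.

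*Proof.* (i) We iterate Theorem 1(i). Between two iterations, we relabel the current classifier $h$ in the manner of the nearest neighbor rule [22].

Take $n$ fresh examples and one more fresh label $Y'$. On each cell $\{h=k\}$, let $h_0$ be the label of the first example that falls in the cell, or $Y'$ if there is none. Let $w_k$ be the mass of the cell, let $p_{\cdot|k}$ be the law of the label in it, and let $\alpha_k=(1-w_k)^n$. The value of $h_0$ on the cell has law $(1-\alpha_k)p_{\cdot|k}+\alpha_kp$. By concavity, the sequence $q$ associated with $h_0$ satisfies
$$\mathbb Eq_l\leqslant\sum_kw_k\big[2p_{l|k}(1-p_{l|k})+p_{l|k}(1-p_l)+(1-p_{l|k})p_l\big]\leqslant4v_l.$$
Moreover, since $w_kp_{k|k}\leqslant p_k$ and $w_k\alpha_k\leqslant1/n$,
$$\tfrac12\sum_l\mathbb Eq_l=\mathbb EL(h_0)\leqslant L(h)+\sum_kw_kp_{k|k}\big[1-p_{k|k}+\alpha_k(1-p_k)\big]\leqslant2L(h)+\rho_n.$$

Start from the constant classifier equal to the first label, whose expected risk is $L_0=\sum_kv_k=\rho_1$. At iteration $i\geqslant1$, relabel with $n=2^i$, and then apply Theorem 1(i) to $n$ fresh examples. Let $L_i$ be the expected risk of the result. The two displays above and the concavity of $\Phi_n$ give
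$$L_i\leqslant L_\gamma^*+c\,F_{2^i}(L_{i-1}+\rho_{2^i}).\tag{12}$$

For $\theta\in(0,1]$ and $s\geqslant0$, we have
$$F_n(\eta)\leqslant\theta\eta+\rho_n/\theta,\qquad F_n(2\eta+s)\leqslant2F_n(\eta)+s.$$
The first inequality follows from $\sqrt{ab}\leqslant\theta a+b/\theta$. The second follows by splitting $q$ proportionally and using subadditivity.

With $\theta$ small enough, (12) yields $L_i\leqslant L^*_\gamma+\frac14L_{i-1}+c\,\rho_{2^i}$. Since $\rho_n\leqslant2\rho_{2n}$, induction gives $L_i\leqslant2L^*_\gamma+c\,\rho_{2^i}$. Inserting this bound into (12) gives $L_i\leqslant L^*_\gamma+c\,\Psi_{2^i}(p,L^*_\gamma)$.

The first $i$ iterations use at most $6\cdot2^i$ examples. Stop at the largest $i$ with $6\cdot2^i\leqslant m$, or at $i=0$ if $m<12$. Then $\Psi_{2^i}\leqslant12\Psi_m$.

(ii) We use Assouad's method. Let $d_k=\lfloor D_k\rfloor$. The space $\mathcal X$ contains a point $o_k$ for each category, and the points $(k,i,l,s)$ with $i\in[\![1,d_k]\!]$, $l\neq k$ and $s\in\{-1,1\}$. For signs $\sigma=(\sigma_{k,i})$, set
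$$g^\sigma_k(o_k)=0,\qquad g^\sigma_k(k,i,l,s)=2\gamma s\sigma_{k,i},\qquad g^\sigma_l(k,i,l,s)=0.$$
All other scores equal $-2\gamma$. These functions form a product class with $|\mathcal G_k|=2^{d_k}$, so Hypothesis 1 holds. At every point, the top score exceeds all others by at least $2\gamma$.

Let $w_k\in[0,v_k]$ and $b_k\in[0,1]$ satisfy $mw_kb_k^2\leqslant d_k/2$. Under $P_\sigma$, give $(k,i,l,s)$ the mass $w_kp_l/(2d_k(1-p_k))$, read as $0$ if $w_k=0$. Its label is $k$ with probability $(1+b_ks\sigma_{k,i})/2$, and $l$ otherwise.

After summing over $s$, the mass that these points give to a label $l$ does not depend on $\sigma$. It is at most $w_l/2+\sum_kp_kp_l/2\leqslant p_l$. Put the remainder on $(o_l,l)$. Then $P_\sigma$ has marginal $p$, and $L^*_\gamma=L_\gamma(g^\sigma)$ is the Bayes risk $\sum_kw_k(1-b_k)/2$.

Two measures that differ only in $\sigma_{k,i}$ have Hellinger affinity at least $1-w_kb_k^2/d_k\geqslant1-1/(2m)$. Their $m$-th powers have affinity at least $1/2$, so any test between them has average error at least $1/16$. A prediction at $(k,i,l,s)$ is such a test, and a prediction other than the Bayes label has conditional excess risk at least $b_k$. Averaging over uniform signs, the excess risk is at least $\frac1{16}\sum_kw_kb_k$.

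The choice $b_k=1$, $w_k=\min\{v_k,d_k/(2m)\}$ gives $L^*_\gamma=0$ and the lower bound $\rho_m/64$. For $q$ as in the definition of $F_m(\eta)$, the choice $w_k=q_k$, $b_k=\min\{1,\sqrt{d_k/(2mq_k)}\}$ gives $L^*_\gamma\leqslant\eta$ and the lower bound $\Phi_m(q)/32$. $\square$

We now specialize this result to the assumption made in [4].

**Corollary 2.** *Let $K,d>0$ and $2\gamma\leqslant\min\{M_{\mathcal G},K^{1/d}\}$. Consider the classes such that $\epsilon\text{-dim}(\mathcal G_k)\leqslant K\epsilon^{-d}$ for all $k$ and all $\epsilon>0$. Both parts of Theorem 2 hold for this family, with $D_k=K\gamma^{-d}$ in $\Psi_m$ and constants that depend only on $d$.*

*Proof.* We use Theorem 1.3 of [16]. It states that if $a\epsilon\text{-dim}(\mathcal F)\leqslant\frac12\,\epsilon\text{-dim}(\mathcal F)$ for some $a>1$ and all $\epsilon>0$, then $\ln\mathcal N_2(\epsilon,\mathcal F,n)\leqslant c(a)\,(\epsilon/c)\text{-dim}(\mathcal F)$ for all $\epsilon$ and $n$.

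Extend the functions of $\mathcal G_k$ to new points $i\in\mathbb N^*$, allowing all values of modulus at most $(K/i)^{1/d}$ at point $i$. The $\epsilon$-dimension of the extended class lies between $\lfloor K\epsilon^{-d}\rfloor$ and twice this number, so the theorem applies with $a=4^{1/d}$. Hence Hypothesis 1 holds with $c(d)K\gamma^{-d}$.

Conversely, the class of Theorem 2(ii) with $d_k=\lfloor K(2\gamma)^{-d}\rfloor$ belongs to the family. Indeed, its dimensions are at most $d_k$ and vanish for $\epsilon>2\gamma$. $\square$

Up to logarithmic factors, Theorem 1 of [4] is of order $\sqrt{C/m}$ for $d\leqslant2$ and $\sqrt C\,m^{-1/d}$ for $d>2$. With $D=K\gamma^{-d}$, Corollary 2 gives, for every $d$, an excess risk of order at most
$$\sqrt{\frac{C_{\mathrm{eff}}\,D}{m}},\qquad C_{\mathrm{eff}}=\Big(\sum_k\sqrt{p_k(1-p_k)}\Big)^2\leqslant C-1.$$
Moreover, $\Psi_m$ tends to $0$ for every $p$, even when $C_{\mathrm{eff}}$ is infinite.

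As an example, take the Zipf law $p_k\propto k^{-\alpha}$ on $\mathbb N^*$, with $\alpha>1$, $\eta\leqslant1$ and $N=m/D\geqslant1$. By concavity, the supremum defining $F_m$ is attained at $q_k=\min\{v_k,\theta\}$, with $\theta$ of order $\eta^{\alpha/(\alpha-1)}$. Up to constants depending on $\alpha$,
$$\Psi_m(p,\eta)\asymp\begin{cases}N^{-1+1/\alpha},&\text{if }1<\alpha<2\\[2pt] N^{-1/2}\ln\big(e+\eta\sqrt N\big),&\text{if }\alpha=2\\[2pt] N^{-1+1/\alpha}+\eta^{\frac{\alpha-2}{2\alpha-2}}N^{-1/2},&\text{if }\alpha>2.\end{cases}$$
For $\alpha<2$, the noise has no effect on the rate. By comparison, discarding the rare categories and applying a bound in $\sqrt{CD/m}$ to the others only gives $N^{-(\alpha-1)/(2\alpha-1)}$. This is polynomially slower for every $\alpha$.

The bounds of [4] apply to the classifiers $\operatorname{argmax}_kg_k$ themselves, whereas our rule returns a classifier outside this family. This difference is unavoidable.

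**Proposition 1.** *Let $C$ be finite, let $D_k=D$ for all $k$, and let $\mathcal G$ be the class of Theorem 2(ii). For every $p$ and every rule that returns $\operatorname{argmax}_k\hat g_k$ with $\hat g\in\mathcal G$, some $P$ with marginal $p$ satisfies*
$$\mathbb E\,L(\hat h)-L_\gamma^*\geqslant\min\left\{1,\sqrt{CD/m}\right\}/c.$$

*Proof.* Let $n=(C-1)\lfloor D\rfloor$ and $b=\min\{1,\sqrt{n/(2m)}\}$. Under $P_\sigma$, give the point $(k,i,l,s)$ the label $l$ and the mass $p_l(1-bs\sigma_{k,i})/(2n)$. The marginal is $p$.

The points attached to $(k,i)$ have total mass $(1-p_k)/n$, and these masses sum to $1$. The excess risk of $g^{\sigma'}$ is $b$ times the total mass of the pairs $(k,i)$ with $\sigma'_{k,i}\neq\sigma_{k,i}$. The testing argument of Theorem 2(ii) gives the lower bound $b/16$. $\square$

## 5 Conclusion and future work

Under minimal learnability assumptions, we determined the minimax excess risk of margin multi-category classification as a function of the distribution of the categories, their capacities, the noise level and the sample size. The number of categories matters only through this distribution. The corresponding guaranteed risk is computed from the category counts. Both results rest on covers that only need to be correct where the competing function is correct.

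Our rule is randomized, and it enumerates exponentially many runs. It remains open whether a deterministic rule can satisfy Corollary 1, and whether a few calls to an empirical risk minimizer can reach the same rates. Another natural problem is to find the optimal rate when the categories are reweighted at test time, as in the balanced error.
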